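# How to Break Ties for Asymptotically Efficient Online Matching

Claude

*Autonomous unpublished manuscript*

*Agents with ordinal preferences and indifferences arrive over $T$ periods and must be matched on arrival. Their preferences are drawn independently from known distributions. Highsmith (2026) gives a greedy and fair mechanism that is asymptotically efficient in regular markets and strategyproof when one agent arrives per period. We remove both restrictions and determine the optimal rate. In every market, our Priced Dictatorship Mechanism is strategyproof, equal-type envy-free, and greedy in each realized matching. With $m$ kinds of objects and $N$ arrivals, it differs from a Pareto efficient matching on an expected fraction of at most $2m^{3/2}/\sqrt N$ of the agents. No greedy mechanism has a better worst-case rate in $N$ for fixed $m\ge4$ and $T\ge3$, or in $m$ when $T\ge m$ and $N\ge m^3$.* (JEL C78, D47)

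## 1 Introduction

An agency that places children, patients, or homeless people often cannot keep an arrival waiting. Nor can it deny her a preferred place that is still empty. This is the *greedy* constraint. The agency does remain free to choose among places that the arrival finds equally good, and a poor choice can deprive a later arrival of her only suitable place.

Highsmith (2026) formalizes this problem and proposes the Sequential Equilibrium Mechanism (SEM), which solves a pseudomarket in every period. His main result (Theorem 5) states that SEM is greedy and equal-type envy-free, and that some selection of its equilibria is asymptotically efficient. The result has three limitations:

- Efficiency requires regularity of equilibrium allocations, or regularity and separation of equilibrium prices.
- There is no convergence rate, and the horizon and objects are held fixed.
- Strategyproofness is exact only with one arrival per period.

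We address all three with the *Priced Dictatorship Mechanism* (PDM), keeping his assumption of independent arrivals from known distributions. PDM computes one price before the market opens. In each period it runs a random serial dictatorship with indifferences, and it uses the price only to choose among matchings that every current arrival finds equally good.

Our main result, Theorem 3, holds in every market and for any number of arrivals per period. PDM is greedy, strategyproof, and equal-type envy-free. Its expected distance per agent from an efficient allocation is at most
$$2m^{3/2}/\sqrt N,$$
where $m$ counts the kinds of objects and $N$ counts all arrivals. The bound covers both the lotteries and the realized matching. It does not depend on the number of preference types, and a long horizon helps as much as a high arrival rate.

Theorem 4 shows that, for $m\ge4$ and $T\ge3$, every greedy mechanism has worst-case distance of order at least $\min\{1,\min(m,T)^{3/2}/\sqrt N\}$. The optimal rate is therefore $\Theta(\min\{1,m^{3/2}/\sqrt N\})$ whenever $T\ge m\ge4$.

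PDM is greedy in every realized matching. Highsmith also defines a stronger form of greediness for lotteries, which in general conflicts with strategyproofness and equal treatment of equals (Martini 2016). Theorem 5 gives a variant of PDM that satisfies the stronger form, with exact strategyproofness guaranteed only for one arrival per period. This variant has every property in Highsmith's main theorem, needs no regularity, and attains the same rate. Theorem 6 shows that one sampled history can replace knowledge of the distributions.

Our technique is to compare the online and hindsight outcomes with a third assignment, in which each agent takes what she demands at the posted price. Both outcomes would equal this assignment if supply were adjusted to meet demand. Undoing the adjustment moves at most $m$ agents per unit, however many periods there are.

### Literature Contribution

**Pseudomarkets and Random Assignment.** The idea of guiding greedy matches by randomly perturbed large market prices is Highsmith's, building on Nguyen, Teytelboym, and Vardi (2025). Serial dictatorship with indifferences is due to Svensson (1994). Highsmith asks whether it can be extended to online matching, and PDM is such an extension. Our prices are built from the bottleneck sets of Katta and Sethuraman (2006). Under strict preferences, random serial dictatorship is weakly, and indeed lexicographically, envy-free (Bogomolnaia and Moulin 2001; Hosseini, Larson, and Cohen 2015). We prove the version with indifferences that we need.

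**Online Matching.** Using a forecast or a sample to guide online decisions is standard when values are cardinal (Feldman et al. 2009; Devanur and Hayes 2009). Hsu et al. (2016) show that equilibrium prices generalize from samples, and Theorem 6 follows their learning approach. Ghuge, Singla, and Wang (2025) and Teng and Wang (2026) treat non-identical arrivals. These papers study cardinal objectives and do not impose our greedy constraint on ordinal preferences.

**Large Markets.** Che and Kojima (2010) describe large assignment markets by the times at which objects run out, and we use the same description. Theorem 2 is an ordinal counterpart of a stability bound of Bansil and Kitagawa (2020) for optimal transport, whose acyclic graph argument we adapt.

Section 2 sets out the model, and Section 3 constructs prices. Section 4 presents PDM and the lower bound. Section 5 gives the extensions, and Section 6 concludes. Proofs are in the Appendix.

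## 2 Preliminaries

A market consists of the following.

1. **Objects.** There is a set $X$ of $m$ objects with positive integer supplies $s=(s_x)$. A null object $o$ has unlimited supply. Write $X_o=X\cup\{o\}$.
2. **Agents.** Agent $k$ has an arrival period $t_k\in\{1,\dots,T\}$ and a complete, transitive preference $\succeq_k$ on $X_o$. Her *type* is $i_k=(\succeq_k,t_k)$.
3. **Arrivals.** In period $t$, $n$ agents arrive with preferences drawn from $F^t$. All draws are independent, and $N=nT$.

*Replica markets* fix $X$, $T$, the distributions, and a vector $S$, and let $n$ grow with $s=nS$. We also use two standard notions.

4. **Allocations.** An allocation $a$ gives each agent a lottery $a_k$ on $X_o$, with $\sum_k a_{k,x}\le s_x$ for $x\in X$. A *matching* is a deterministic allocation.
5. **Stochastic Dominance.** For lotteries, $b\succeq_k b'$ means that $b$ gives each upper contour set of $\succeq_k$ at least as much probability as $b'$ does. An allocation is *ordinally efficient* if no allocation dominates it weakly for all agents and strictly for one.

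### 2.1 Online Mechanisms

An online mechanism irrevocably matches each period's arrivals before seeing later reports. Let $\mu$ be the realized matching. Let $\pi_k$ be the distribution of $\mu_k$ given the reports. The mechanism is:

- **greedy** if, almost surely, $x\succ_k\mu_k$ implies that no unit of $x$ remains at the end of period $t_k$;
- **strategyproof** if, for all reports of the others, an agent's truthful lottery stochastically dominates her lottery under any misreport of her preference;
- **equal-type envy-free** if $t_l\ge t_k$ implies that $\pi_l$ does not strictly dominate $\pi_k$ for $\succeq_k$;
- **asymptotically efficient** if, along replica markets, the $\|\cdot\|_\infty$ distance from $\pi$ to an ordinally efficient allocation tends to zero in probability.

Let $\mathrm{TV}$ denote total variation distance. The *loss* of an allocation $a$ is
$$L(a)=\inf_{a^*}\frac1N\sum_k \mathrm{TV}(a_k,a_k^*),$$
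where $a^*$ ranges over the allocations that are ordinally efficient for the realized preferences. By the Birkhoff–von Neumann theorem, $L(\mu)$ is the smallest fraction of agents who must be reassigned to reach a Pareto efficient matching.

### 2.2 Why Some Loss Is Unavoidable

**Example 1** (a replica of Highsmith's Example 1). Objects $x$ and $y$ have $n$ units each, and everyone prefers both to $o$. The first $n$ agents are indifferent between them. Each of the next $n$ agents prefers $x$ or $y$ with equal probability.

In hindsight everyone can have a first choice. Online, this requires the number of units of $x$ left after period 1 to equal an independent binomial variable, which has probability $O(n^{-1/2})$. Exact efficiency thus becomes less likely as the market grows. The relevant question is how fast $L$ can vanish.

## 3 The Large Market Problem

### 3.1 Price Equilibria

A *label* is a triple $\theta=(\succeq,u,\eta)$ consisting of a preference, a time $u\in(0,T]$, and a tie-breaking vector $\eta\in[0,1]^{X_o}$. For a type $i=(\succeq,t)$, let $\lambda_i$ be the distribution of labels with preference $\succeq$ in which $u$ is uniform on $(t-1,t]$ and $\eta$ is independently uniform.

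A *population* is a finite measure on labels. It is *diffuse* if it is a finite sum of measures $\lambda_i$ with positive weights. We use three populations:

- the *expected* population $\bar\nu=n\sum_{t}\sum_{\succeq}F^t(\succeq)\lambda_{(\succeq,t)}$;
- the *reported* population $\hat\nu=\sum_k\lambda_{i_k}$;
- the *sampled* population $\tilde\nu$, with a unit mass at an independently drawn $\theta_k\sim\lambda_{i_k}$ for each agent.

A *price* $P=(\tau,q)$ gives each $x\in X$ a closing time $\tau_x\in(0,T]\cup\{\infty\}$ and a surcharge $q_x\ge0$. Set $\tau_o=\infty$ and $q_o=0$. An object is *free* if $\tau_x=\infty$ and $q_x=0$. It is *open* to a label if $u\le\tau_x$. The *demand* $d(\theta;P)$ is found in three steps:

1. Keep the most preferred open objects.
2. Of these, keep the ones that close last.
3. Of these, take the maximizer of $\eta_x-q_x$, resolving ties by a fixed order of $X_o$.

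Aggregate demand is $D_x(P;\nu)=\nu\{\theta:d(\theta;P)=x\}$.

**Definition 1.** The *clearing error* is $e(P;\nu)=\sum_{x\in X}e_x$, where $e_x=(D_x-s_x)^+$ if $x$ is free and $e_x=|D_x-s_x|$ otherwise. The price $P$ is an *equilibrium* for $\nu$ if $e(P;\nu)=0$.

If $x=d(\theta;P)$, the definition of demand gives
$$y\succ x\ \Rightarrow\ \tau_y<u\le\tau_x,\qquad y\sim x\ \Rightarrow\ \tau_y\le\tau_x. \tag{1}$$
Let $c_x$ be the number of distinct closing times on $X_o$ that exceed $\tau_x$, and put $p_x=q_x+(2+\max_y q_y)\,c_x$. Then (1) and the third step give
$$d(\theta;P)\text{ minimizes }p_x-\eta_x\text{ over its whole indifference class.} \tag{2}$$

### 3.2 Existence and Efficiency

Let $a^P$ give each type $i$ the distribution of $d(\theta;P)$ under $\lambda_i$.

**Theorem 1.** *Every diffuse population has an equilibrium, and so does the sampled population almost surely. If $P$ is an equilibrium for a diffuse population, then $a^P$ is ordinally efficient for that population.*

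Closing times are set when groups of objects become bottlenecks. Surcharges then divide the indifferent agents among objects that close together.

### 3.3 Stability

The next bound compares the demands at two prices directly. It needs no continuity of equilibrium prices, which is why we need no regularity.

**Theorem 2.** *For every population $\nu$ and all prices $P,P'$,*
$$\nu\{\theta:d(\theta;P)\ne d(\theta;P')\}\le m\,\big(e(P;\nu)+e(P';\nu)\big).$$
*The left side is zero whenever $D(P;\nu)=D(P';\nu)$.*

## 4 The Online Matching Problem

### 4.1 The Priced Dictatorship Mechanism

*Algorithm: Priced Dictatorship Mechanism.* Fix a price $P$ before receiving any report. In each period:

1. Draw a label for each arrival, and order the arrivals by increasing $u_k$.
2. Start with all matchings of these arrivals to the remaining supply. Each arrival in turn keeps only the surviving matchings that are best for her.
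3. Implement the survivor with the least cost $\sum_k(p_{\mu_k}-\eta_{k,\mu_k})$.

Almost surely the times are distinct, and different assignments of any set of agents have different costs. We assume this throughout.

**Theorem 3.** *In every market and for every price $P$, PDM is greedy, strategyproof, and equal-type envy-free. If $P$ is any equilibrium for the expected population, then:*

*(i) For all $n$ and $T$,*
$$\mathbb E\,L(\mu)\le\frac{2m^{3/2}}{\sqrt N}\qquad\text{and}\qquad\mathbb E\,L(\pi)\le\frac{2m^{3/2}}{\sqrt N}.$$

*(ii) Along replica markets with $P$ held fixed, $\mathbb E\|\pi-a^*\|_\infty=O(n^{-1/2})$. This holds for the large market allocation $a^*=a^P$, and also for an allocation $a^*$ that is ordinally efficient for the realized preferences. In particular, PDM is asymptotically efficient.*

The proof shows that truthful reporting remains optimal even for an agent who knows all the random draws. It also identifies the efficient matching in (i): it is the outcome of one serial dictatorship over all $N$ agents, run with full knowledge of the future.

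### 4.2 Optimality of the Rate

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $m\ge4$ and $T\ge3$, there is a sequence of replica markets in which, for every $n$, every greedy online mechanism has*
$$\mathbb E\,L(\mu),\ \mathbb E\,L(\pi)\ \ge\ c\,\min\left\{1,\frac{\min(m,T)^{3/2}}{\sqrt N}\right\}.$$
*The same holds if lotteries are also conditioned on earlier matches.*

The bound assumes neither fairness nor strategyproofness. When $T\ge m$ and $N\ge m^3$, the construction uses about $m/3$ variants of Example 1, which together displace order $\sqrt{mN}$ agents. Greediness obliges the mechanism to give these agents their second choice. This displaces as many later agents, and the displacement repeats about $m/3$ times.

### 4.3 Comparison to Existing Mechanisms

**Sequential Equilibrium Mechanism.** SEM recomputes prices in order to stay greedy. This lets reports move prices, and its analysis needs a continuous selection of equilibria. In PDM the dictatorship enforces greediness, so the price never changes. We make no claim that SEM itself converges in irregular markets. Theorem 4 applies to it as to any greedy mechanism.

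**Serial Dictatorship with Random Tie-Breaking.** Uniform tie-breaking can have a loss that does not vanish. If every second-period agent in Example 1 prefers $x$, it leaves about half of them without a first choice, although everyone could have one.

## 5 Extensions

### 5.1 Greedy Lotteries

In this subsection, as in SEM, $\pi_k$ is conditional on the matches of earlier periods as well as on the reports. A mechanism has *greedy lotteries* if, whenever $\pi_{k,y}>0$ and $x\succ_k y$, the lotteries of period $t_k$ use all the remaining supply of $x$. This implies greediness.

For $T=1$, the property is ex-ante non-wastefulness. Martini (2016) shows that it cannot be combined with strategyproofness and equal treatment of equals in all markets. We therefore relax strategyproofness and adapt the eating procedure of Bogomolnaia and Moulin (2001).

*Algorithm: Priced Eating Mechanism.* Fix a price $P$. In period $t$:

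1. From time $t-1$ to time $t$, each arrival eats at unit rate from her most preferred remaining objects. Her rate on each of them is the probability, over uniform $\eta$, that it minimizes $p_x-\eta_x$ among them. The amounts eaten form $\pi_k$.
2. Draw a matching with these marginals in which the number of units used of each object is its expectation rounded up or down.

Such a draw always exists (Budish et al. 2013, Theorem 1).

**Theorem 5.** *In every market, let $P$ be any equilibrium for the expected population. The Priced Eating Mechanism has greedy lotteries, satisfies $\pi_k\succeq_k\pi_l$ whenever $t_l\ge t_k$, and is strategyproof when $n=1$. Moreover, $\mathbb E\,L(\pi)\le3m^{3/2}/\sqrt N$, and the conclusion of Theorem 3(ii) holds.*

### 5.2 Unknown Distributions

Suppose that the designer does not know the distributions. She instead has one history of $n$ independent draws from $G^t$ for each period $t$, independent of the actual arrivals. Put $\varepsilon=\frac1T\sum_t\mathrm{TV}(F^t,G^t)$.

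**Theorem 6.** *Label the history, and run PDM with an equilibrium of the resulting sampled population, taking lotteries conditional on this price. The mechanism is greedy, strategyproof, and equal-type envy-free. For an absolute constant $C$,*
$$\mathbb E\,L(\mu),\ \mathbb E\,L(\pi)\ \le\ \frac{Cm^{3/2}}{\sqrt N}+4m\varepsilon.$$

## 6 Conclusion

With independent arrivals, asymptotic efficiency under the greedy constraint needs no regularity, and it is compatible with exact strategyproofness and equal-type envy-freeness. Our rate is optimal in both $m$ and $N$ when $T\ge m\ge4$. For horizons much shorter than $m$, the optimal dependence on $m$ remains open.

## A Proof Appendix

### Proof of Theorem 1

Given closing times, let $O(\theta)$ be the set left after the first two steps of demand. For $A\subseteq X$, write $s(A)=\sum_{x\in A}s_x$ and $h(A)=\nu\{O(\theta)\subseteq A\}$.

**Claim 1:** *There are closing times such that $h(A)\le s(A)$ for all $A\subseteq X$, with equality when $A$ is the set of all objects closing at a given finite time.*

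Start with all closing times infinite and $R=X$. Run a clock $v$ from $0$ to $T$. For $A\subseteq R$, put $h_v(A)=\nu\{u\le v,\ O(\theta)\subseteq A\}$, using the current closing times.

Initially $h_v(A)<s(A)$ for every nonempty $A$. As $v$ grows, $h_v(A)$ rises continuously in the diffuse case and by unit steps in the sampled case. It therefore cannot exceed $s(A)$ without first equaling it. Stop when some nonempty set is *tight*, meaning $h_v(A)=s(A)$. Since $h_v$ is supermodular and $h_v\le s$, unions of tight sets are tight. Let $A^*$ be the largest one. Set $\tau_x=v$ on $A^*$, and remove $A^*$ from $R$.

No object ceases to be open to a label with $u\le v$. If such a label has $O(\theta)\subseteq A^*$, this set never changes again. Otherwise $O(\theta)$ loses its elements in $A^*$. Hence, for nonempty $A\subseteq R$, the new value of $h_v(A)$ is the old value of $h_v(A\cup A^*)-h_v(A^*)$. This is less than $s(A)$ by maximality of $A^*$, so the clock can restart.

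No other label's set meets $A^*$ again, so the required relations on subsets of $A^*$ persist. The clock reaches $T$ after at most $m$ stops. Each $O(\theta)$ consists of objects with a common closing time, so summing over closing times proves the claim.

**Claim 2:** *Some surcharges complete these closing times to an equilibrium.*

It suffices to obtain $D_x\le s_x$, with equality when $q_x>0$. The equalities in Claim 1 then force $D_x=s_x$ whenever $\tau_x<\infty$.

In the diffuse case, consider the function
$$\Phi(q)=\int\max_{x\in O(\theta)}(\eta_x-q_x)\,d\nu+\sum_{x\in X}s_xq_x,\qquad q\in\mathbb R_+^X.$$
Suppose the sorted values $(q_x)_{x\in X_o}$ have a gap of length $1+\epsilon$, and let $A$ be the set of objects above it. Lowering $q$ on $A$ by $\epsilon$ changes $\Phi$ by $\epsilon(h(A)-s(A))\le0$. Thus $\Phi$ attains its minimum in $[0,m]^X$. Ties have measure zero, so $\Phi$ is differentiable with gradient $s-D$. The first-order conditions are the required relations.

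In the sampled case, Hall's theorem gives a matching with $\mu_k\in O(\theta_k)$ for all $k$. Maximize $\sum_k\eta_{k,\mu_k}$ over such matchings. The associated linear program is integral, and its optimum is almost surely unique. Let $q$ be the supply multipliers in a strictly complementary dual solution. Then $\mu_k$ uniquely maximizes $\eta_{k,x}-q_x$ on $O(\theta_k)$, and $q_x>0$ only for exhausted objects.

**Claim 3:** *$a^P$ is ordinally efficient.*

Suppose that $a'$ dominates $a^P$. For each summand of the population, couple a draw $x$ from $a^P$ with a draw $y$ from $a'$ so that $y\succeq x$. For some summand the preference is strict with positive probability. By (1), $c_y\ge c_x$, strictly when $y\succ x$.

So $a'$ has a strictly greater total of $c$ than $a^P$. But $a^P$ exhausts every object with $c_x>0$, so $a'$ is infeasible. ∎

### Proof of Theorem 2

List the finite closing times used by $P$ or $P'$ from latest to earliest, and give them the weights $\psi=1,3,9,\dots$. Put $\psi(\infty)=0$. Define
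$$\Delta_x=\big(\psi(\tau'_x)-\psi(\tau_x),\ q'_x-q_x\big),$$
and order these pairs lexicographically. Note that $\Delta_o=0$.

**Claim 1:** *If a label demands $x$ at $P$ and $y\ne x$ at $P'$, then $\Delta_x>\Delta_y$.*

The first coordinate of $\Delta_x-\Delta_y$ is
$$\psi(\tau'_x)+\psi(\tau_y)-\psi(\tau_x)-\psi(\tau'_y).$$
If $x\succ y$, then $\tau'_x<u\le\min(\tau_x,\tau'_y)$, so the first term exceeds the two subtracted terms together. If $y\succ x$, the same holds for the second term.

If $x\sim y$, then (1) gives $\tau_y\le\tau_x$ and $\tau'_x\le\tau'_y$. The expression is positive unless both are equalities. In that case both objects reach the third step of demand at both prices, so
$$\eta_x-q_x\ge\eta_y-q_y\qquad\text{and}\qquad\eta_y-q'_y\ge\eta_x-q'_x.$$
One inequality is strict, because the final tie-breaking order is fixed. Adding them proves the claim.

**Claim 2:** *The stated bounds hold.*

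For $x\ne y$, put on the arc $x\to y$ the mass of labels that switch from $x$ to $y$. The net outflow from $x$ is $D_x-D'_x$, where primes refer to $P'$. By Claim 1 the flow is acyclic. It therefore decomposes into paths, each with at most $m$ arcs, from nodes of positive net outflow to nodes of negative net outflow. If $D=D'$, there are no paths.

A path from $x$ to $y$ has $\Delta_x>0$ or $\Delta_y<0$. If $\Delta_x>0$, then $x$ is not free at $P'$, so $D_x-D'_x\le e_x+e'_x$. If $\Delta_y<0$, then $y$ is not free at $P$, so $D'_y-D_y\le e_y+e'_y$. These two sets of nodes are disjoint. Hence the paths have total weight at most $e(P;\nu)+e(P';\nu)$. ∎

### Two Lemmas

Fix a price and the agents' labels, and order the agents by time. A *batch rule* splits this list into consecutive batches and applies steps 2 and 3 of PDM to each batch in turn. Supplies may be zero in the next two lemmas.

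**Lemma A.1.** *For any batch rule, the outcomes under integer supplies $s$ and $s'$ differ for at most $m\|s-s'\|_1$ agents.*

**Proof.** It suffices to treat one extra unit. In each batch, the rule maximizes an additive weight $\sum_k w_k(\mu_k)$ that does not depend on supply and differs between any two assignments. To obtain it, multiply utilities representing the preferences by large, rapidly decreasing coefficients, and subtract the costs.

Suppose that the two runs enter a batch with supplies $r$ and $r+\mathbf 1_x$, and choose $\mu$ and $\mu'$. Draw an arc $\mu_k\to\mu'_k$ for each agent whose objects differ. To *exchange* a set of arcs is to swap those agents' assignments between $\mu$ and $\mu'$. Exchanging a nonempty set changes the two weights by opposite nonzero amounts, so it cannot leave both matchings feasible.

Consequently there are no cycles. The arcs split into simple paths, each starting at an object used more by $\mu$ and ending at an object used more by $\mu'$.

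Exchanging any initial segment of such a path leaves $\mu'$ feasible. It must therefore make $\mu$ infeasible. So every node after the first belongs to $X$ and is exhausted by $\mu$. The last node is used still more by $\mu'$, so it is $x$ and the excess is one. Thus there is at most one path.

If there is no path, the extra unit remains at $x$. If the path starts at $y$, the remaining supplies differ by one unit of $y$, or coincide when $y=o$. The head of each arc now has no supply in either run, so it never appears on a later path. Over all batches, each object in $X$ is the head of at most one arc. ∎

**Lemma A.2.** *Under supply $s$, every batch rule gives all but at most $m\,e(P;\tilde\nu)$ agents their demand $d_k=d(\theta_k;P)$.*

**Proof.** Put $s'_x=D_x(P;\tilde\nu)$ if $\tau_x<\infty$, and $s'_x=\max\{s_x,D_x(P;\tilde\nu)\}$ otherwise. Then $\|s-s'\|_1\le e(P;\tilde\nu)$. By Lemma A.1, it suffices to show that the outcome under $s'$ is $d$.

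Assume that earlier batches received their demands. Then $d$ is feasible for the current batch. Suppose that it survives the agents before $k$, but that another survivor $\mu$ has $\mu_k\succ_k d_k$. By (1), $\mu_k$ lies in $A=\{x:\tau_x<u_k\}$.

Every agent $l$ with $d_l\in A$ precedes $k$. Hence the remaining supply of $A$ equals the number of such agents in this batch. Each of them is indifferent between $\mu_l$ and $d_l$, since both matchings survived her turn. By (1), $\mu_l\in A$. This leaves no unit of $A$ for $k$, a contradiction.

So $d$ survives step 2, and every survivor gives each $k$ an object indifferent to $d_k$. By (2), step 3 selects $d$. ∎

### Proof of Theorem 3

**Claim 1:** *PDM is strategyproof and greedy.*

Fix the random draws. Agent $k$'s *menu* is the set of objects she holds in the matchings that survive until her turn. It does not depend on her report. She always receives an object from it, and she receives a best one when truthful. Any object left at the end of her period is on her menu, since moving her to it affects no one else.

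**Claim 2:** *For every price $P$ fixed in advance,*
$$\mathbb E\,L(\mu),\ \mathbb E\,L(\pi)\ \le\ \frac{2m}{N}\,\mathbb E\,e(P;\tilde\nu). \tag{3}$$

Let $\mu^*$ be the outcome of the batch rule that puts all $N$ agents in one batch. It is Pareto efficient: the first agent to gain from a Pareto improvement would have eliminated it. Applying Lemma A.2 to both $\mu$ and $\mu^*$ gives $L(\mu)\le2m\,e(P;\tilde\nu)/N$.

Now condition on the reports, and write $\hat e$ for the conditional expectation of $e(P;\tilde\nu)$. The distributions of $\mu_k$ and $d_k$ are $\pi_k$ and $a^P_k$. Lemma A.2 therefore gives
$$\sum_k\mathrm{TV}(\pi_k,a_k^P)\le m\hat e. \tag{4}$$

Let $\hat P$ be an equilibrium for $\hat\nu$. By Theorem 1, $a^{\hat P}$ is ordinally efficient for the realized preferences. The clearing error is convex in aggregate demand, and $D(P;\hat\nu)$ is the conditional mean of $D(P;\tilde\nu)$. Theorem 2 and Jensen's inequality give
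$$\sum_k\mathrm{TV}(a_k^P,a_k^{\hat P})\le m\,e(P;\hat\nu)\le m\hat e. \tag{5}$$
Adding (4) and (5) proves the bound for $\pi$.

**Claim 3:** *Parts (i) and (ii) hold.*

Each $D_x(P;\tilde\nu)$ is a sum of independent indicators with mean $D_x(P;\bar\nu)$. Its variance is at most its mean. Since $e(P;\bar\nu)=0$,
$$\mathbb E\,e(P;\tilde\nu)\le\sum_{x\in X}\sqrt{D_x(P;\bar\nu)}\le\sqrt{mN}. \tag{6}$$
Together with (3), this proves (i).

Along replicas, $\bar\nu$ and $s$ scale together, so $P$ remains an equilibrium. Let $\rho$ be the smallest positive probability of a type. Outside an event of probability $e^{-\Omega(n)}$, each type of positive probability has at least $n\rho/2$ agents. Agents of the same type have equal lotteries under each of $\pi$, $a^P$, and $a^{\hat P}$. So, outside that event,
$$\|\pi-a^*\|_\infty\le\frac2{n\rho}\sum_k\mathrm{TV}(\pi_k,a_k^*)\qquad\text{for }a^*\in\{a^P,a^{\hat P}\}.$$
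Part (ii) now follows from (4)–(6).

It remains to prove envy-freeness. If $t_l>t_k$, greediness gives $\mu_k\succeq_k\mu_l$ in every realization. So fix one period and its remaining supply. Regard all units as distinct, give $o$ exactly $n$ units, and view indifference classes as sets of units.

After some agents have taken their turns, each is guaranteed an indifference class. Consider the sets of units that can be left over after serving these agents from their classes. They are the bases of a matroid, the dual of a transversal matroid (Oxley 2011). Its rank function $r$, which we call the *state*, gives the largest number $r(A)$ of units of $A$ that can be left over. The state depends on the guaranteed classes but not on their order.

The next agent takes her best class $C$ with $r(C)\ge1$, and the state becomes
$$r^C(A)=\min\{r(A),\ r(A\cup C)-1\}. \tag{7}$$
Indeed, the new bases are the old bases with one unit of $C$ removed, which gives "$\le$". For the reverse inequality there are two cases:

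- If $r(A\cup C)>r(A)$, extend a maximal independent subset of $A$ by a unit $z\in C$.
- Otherwise, extend a unit $z\in C$ of rank one to a maximal independent subset of $A\cup\{z\}$.

In either case, extend further to a basis and remove $z$.

For two states, write $\gamma\rhd\beta$ if $g=\gamma-\beta$ takes values in $\{0,1\}$ and is nondecreasing under inclusion. By (7) and submodularity, $r\rhd r^C$.

**Claim 4:** *Suppose $\gamma\rhd\beta$. (a) If $\gamma(C)\ge1$ and $\beta(C)=0$, then $\beta=\gamma^C$. (b) The relation $\rhd$ persists when the same agent takes a turn in both states.*

In (a) we have $\gamma(C)=g(C)=1$. Therefore
$$\beta(A)=\beta(A\cup C)=\gamma(A\cup C)-1=\gamma^C(A).$$

For (b), let $C$ be the class she takes in state $\gamma$. If $\beta(C)=0$, then by (a) the new states are $\beta$ and $\beta^{C'}$ for some class $C'$, and the relation holds. Otherwise she takes $C$ in both states. By (7), the new difference at $A$ equals $g(A\cup C)$ if $\beta(A\cup C)=\beta(A)$, and equals $g(A)$ if not. The sets of the first kind are closed under taking supersets, so the new difference is nondecreasing.

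**Claim 5:** *No agent $k$ envies an agent $l$ of the same period.*

Compare lotteries lexicographically by the probabilities they give to $k$'s classes, best class first. We show that $k$'s lottery is at least as large as $l$'s. This comparison is preserved by averaging, and it rules out strict dominance by $l$'s lottery.

Condition on the relative order of the other agents and on the earlier of the two positions held by $k$ and $l$. Let $B$ be the class that $k$ would take at this position. Neither agent can receive an object that $k$ prefers to $B$.

Let $\alpha_j$, $\beta_j$, and $\gamma_j$ be the states after $j$ further agents other than $k$ and $l$, when the position is filled by $k$, filled by $l$, or left empty, respectively. For each $j$ there are two equally likely orders. In one, $k$ moves first and $l$ faces $\alpha_j$. In the other, $l$ moves first and $k$ faces $\beta_j$. By Claim 4(b), $\gamma_j\rhd\beta_j$ for all $j$.

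Let $j^*$ be the first index with $\alpha_j(B)=0$, or infinity if there is none. We show by induction that $\gamma_j(B)\ge1$ and $\alpha_j=\gamma_j^B$ for $j\le j^*$. This holds at $j=0$. If it holds at $j<j^*$, then $\gamma_j(B)\ge2$. By (7), $\alpha_j$ and $\gamma_j$ then agree on single units. So the next agent takes the same class in both states, and the guaranteed classes continue to differ only by $B$.

For $j<j^*$, it follows that $\beta_j(B)\ge\gamma_j(B)-1\ge1$. So $k$ receives $B$ in both orders. For $j\ge j^*$, agent $k$ receives $B$ in at least one of the two orders, and $l$ does so in at most one. There are three cases.

- If $j^*$ is infinite, $k$ always receives $B$.
- If $\beta_{j^*}(B)\ge1$, then $k$ receives $B$ in both orders at $j^*$. She is thus strictly more likely than $l$ to receive $B$.
- If $\beta_{j^*}(B)=0$, Claim 4(a) gives $\beta_{j^*}=\alpha_{j^*}$, and so $\beta_j=\alpha_j$ for all $j\ge j^*$. For these $j$, the two agents face the same menu as first movers and the same menu as second movers. Agent $k$ receives a best object from each, so her lottery stochastically dominates $l$'s.

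The lexicographic comparison holds in each case. ∎

### Proof of Theorem 4

Let $J=\lfloor\min(m-1,T)/3\rfloor$ and $b=n\lfloor T/(3J)\rfloor$. Then $J\ge\min(m,T)/6$ and $3Jb\le N\le6Jb$.

Give every object supply $b$. Name $3J+1$ of the objects $x_1,y_1,\dots,x_J,y_J,w_0,\dots,w_J$. Agents arrive in blocks of size $b$, each occupying whole periods, in the order $A_1,\dots,A_J,B_1,\dots,B_J,C_1,\dots,C_J$:

- Agents in $A_j$ have $x_j\sim y_j\succ o$.
- Agents in $B_j$ have $x_j\succ w_0\succ o$ or $y_j\succ w_0\succ o$, with equal probability.
- Agents in $C_j$ have $w_{j-1}\succ w_j\succ o$.

Unlisted objects are worse than $o$. Agents in any remaining periods rank $o$ strictly first.

**Claim 1:** *The expected loss is at least the expected fraction of agents who miss their first choice.*

In every realization, blocks $A_j$ and $B_j$ can all receive first choices from $\{x_j,y_j\}$, and block $C_j$ can receive $w_{j-1}$. So every ordinally efficient allocation gives everyone a first choice with certainty. Agent $k$'s distance from it is at least her probability of missing a first choice. The expectation of this probability is the same for $\mu$ and for either kind of lottery.

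**Claim 2:** *A greedy mechanism passes each shortage through all the blocks $C_j$.*

A greedy mechanism never assigns an object worse than $o$. It places all of $A_j$, leaving $r_j$ units of $x_j$ and $b-r_j$ units of $y_j$ for some $r_j$. Let $Y_j$ count the agents of $B_j$ who want $x_j$. At least $|Y_j-r_j|$ agents of $B_j$ miss their first choice. Put
$$Z=\min\Big\{b,\ \sum_j|Y_j-r_j|\Big\}.$$
By greediness, at least $Z$ units of $w_0$ are gone before $C_1$ arrives.

Suppose that at least $Z$ units of $w_{j-1}$ are gone before $C_j$ arrives. Then at least $Z$ agents of $C_j$ miss their first choice. Either they all receive $w_j$, or $w_j$ is exhausted by the end of the block. In both cases at least $Z$ units of $w_j$ are gone. By induction, at least $JZ$ agents miss their first choice.

**Claim 3:** *The stated bound holds.*

The variable $W=(2Y_j-b)^2$ has $\mathbb EW=b$ and $\mathbb EW^2\le3b^2$. The Paley–Zygmund inequality gives $\Pr(W\ge b/4)\ge3/16$. Since $Y_j$ is symmetric about $b/2$ and independent of $r_j$,
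$$\Pr\big(|Y_j-r_j|\ge\sqrt b/4\big)\ge3/32.$$
Also $Z\ge\sum_j\min\{|Y_j-r_j|,\ b/J\}$, so $\mathbb EZ\ge\frac3{32}\min\{J\sqrt b/4,\ b\}$. The expected loss is therefore at least
$$\frac{J\,\mathbb EZ}{N}\ge\frac1{64}\min\Big\{1,\frac{J}{4\sqrt b}\Big\}\ge\frac1{256}\min\Big\{1,\frac{J^{3/2}}{\sqrt N}\Big\}.\qquad∎$$

### Proof of Theorem 5

**Claim 1:** *The greedy, fairness, and incentive properties hold.*

At every instant, each arrival eats only from her best remaining objects. This gives greedy lotteries, and it gives $\pi_k\succeq_k\pi_l$ within a period.

An object that is eaten up stays exhausted after rounding, because its remaining supply was an integer. So later agents receive only objects that were available throughout period $t_k$. This gives $\pi_k\succeq_k\pi_l$ across periods.

If $n=1$, every remaining object lasts the whole period. The truthful agent then receives a best one with certainty.

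**Claim 2:** *The efficiency bounds hold.*

Fix the reports. Form a population $\nu^\circ$ from $\hat\nu$ by breaking the ties in each label's preference in increasing order of $p_x-\eta_x$. By (2), demand in $\nu^\circ$ at the price $(\tau,0)$ gives the lotteries $a^P$. Its clearing error is at most $e(P;\hat\nu)$.

Let $\sigma_x$ be the time at which $x$ runs out, whether by eating or by rounding, and let $\sigma_x=\infty$ if it never does. Demand in $\nu^\circ$ at the price $(\sigma,0)$ gives the lotteries $\pi$. The matching $\mu$ is feasible and exhausts every $x$ with $\sigma_x<\infty$. So this price has clearing error at most $\sum_{x\in X}|M_x|$, where
$$M_x=\sum_k\pi_{k,x}-|\{k:\mu_k=x\}|.$$

Each period adds to $M_x$ a rounding error with conditional mean zero. Its conditional variance is at most the fractional part of the amount of $x$ eaten in that period, and hence at most that amount. Thus $\sum_x\mathbb EM_x^2\le N$, and $\mathbb E\sum_x|M_x|\le\sqrt{mN}$.

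Apply Theorem 2 to the two prices and average over the reports. By (5) and (6),
$$\mathbb E\sum_k\mathrm{TV}(\pi_k,a_k^P)\le2m\sqrt{mN}.$$
Adding (5) gives the loss bound. Agents of the same type receive equal lotteries, so the proof of Theorem 3(ii) applies unchanged. ∎

### Proof of Theorem 6

The price is independent of the actual arrivals. The first assertion therefore follows from Theorem 3, and (3) holds conditional on the price. It remains to bound the clearing error.

Let $\mathcal H$ consist of the sets $\{\theta:d(\theta;P)\in U\}$, over all prices $P$ and all $U\subseteq X$. By the last assertion of Theorem 2, the demands of any $v$ labels are determined by their totals. So $\mathcal H$ picks out at most $2^m\binom{v+m}{m}$ subsets of these labels. For $v=6m$, this is at most $(14e)^m<2^{6m}$. Thus $\mathcal H$ has VC dimension less than $6m$.

We use Dudley's bound (Devroye and Lugosi 2001, Chapters 3–4). For a class of VC dimension at most $V\ge1$, any $N$ points, and independent uniform signs $\xi_k$,
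$$\mathbb E\sup_{H}\Big|\sum_k\xi_k\mathbf 1\{\theta_k\in H\}\Big|\le C_0\sqrt{VN},$$
where $C_0$ is an absolute constant.

Let $\tilde\nu'$ be an independent copy of $\tilde\nu$. Swapping the $k$th labels of the two populations preserves their joint distribution. We may therefore insert random signs, which gives
$$\mathbb E\sup_P\|D(P;\tilde\nu)-D(P;\tilde\nu')\|_1\le2\,\mathbb E\sup_{H\in\mathcal H}|\tilde\nu(H)-\tilde\nu'(H)|\le4C_0\sqrt{6mN}.$$

Couple the labeled history with $\tilde\nu'$ so that they differ in $N\varepsilon$ labels in expectation. Each difference changes aggregate demand by at most two in $\|\cdot\|_1$. The chosen price has zero clearing error on the history, so
$$\mathbb E\,e(P;\tilde\nu)\le4C_0\sqrt{6mN}+2N\varepsilon.$$
Substituting into (3) completes the proof. ∎
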